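# A Short Analysis of Policy Evaluation with Belief Sharing in Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that evaluate a policy in a partially observed environment must estimate the state and the value function together. Kayaalp, Ghadieh, and Sayed showed that if neighbors exchange both estimates, then the local beliefs stay within bounded divergence of the global posterior, and the value parameters stay within bounded distance of a centrally trained baseline. We give a short, self-contained proof of these results with the same constants. The main step writes each local belief as a reweighting of the global posterior and bounds their divergence by a linear function of that posterior. One conditional expectation then removes the new observations. The parameter bounds follow from a single matrix recursion and hold in the stronger root-mean-square sense.

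## I. INTRODUCTION

In cooperative reinforcement learning, each agent often sees only a noisy signal about the environment. Decentralized partially observable Markov decision processes (Dec-POMDPs) model this situation. The natural substitute for the hidden state is its posterior distribution given all observations and actions, but no single agent has the data to compute it.

Kayaalp, Ghadieh, and Sayed [1] address this difficulty with *diffusion policy evaluation*. Neighbors average their beliefs geometrically and their temporal-difference (TD) parameters arithmetically. The guarantee in [1] consists of three theorems: the local beliefs track the global posterior, the parameters gather around their centroid, and the centroid tracks a centrally trained baseline. The last two rest on the first, and we prove all three.

Most of the work in [1] goes into the first theorem. Its proof expands the log-ratio of two beliefs into likelihood, prior, and normalization terms. It then introduces a true and a surrogate predictive density for the observations, compares them through a further divergence, and twice applies the mean value theorem to the LogSumExp function. We show that these steps can be dropped.

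**Contributions.**

- We prove the belief bound (Theorem 1) from two pointwise inequalities. The first, (17), is linear in the global posterior, so averaging it replaces the posterior by the prior. It handles the observation and the fusion of beliefs at once. The second, (19), follows from an entrywise comparison of transition matrices.
- We obtain both parameter bounds (Theorems 2 and 3) by projecting one matrix recursion. Kronecker products and the Bretagnolle–Huber inequality are not needed, and the estimates hold in mean square.
- We use no lemma of [1] without proof. We also prove the strong data-processing inequality that [1] quotes.

Our statements differ from the printed ones in two respects. We state a step-size restriction that [1] uses tacitly, and we correct the burn-in time of its Theorem 3. Sec. VI shows that the printed statement is false without such changes.

**Paper Organization.** Sec. II attributes the ideas we use. Secs. III and IV describe the model and the algorithms. Sec. V states the results, and Sec. VI gives the example just mentioned. The proofs are in the Appendix.

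## II. OTHER RELATED WORK

The belief recursion of [1] extends the diffusion filter for hidden Markov models of [2], [3]. The belief analysis in [1] adapts the one in [2], and these two are the closest earlier proofs. We reach the same scalar recursion by a shorter route. We keep their spectral estimate of the likelihood mismatch and their use of the arithmetic–geometric mean inequality. From [1] we also keep the contraction estimate for regularized TD learning, and the idea of treating the local TD matrices as perturbations of the centralized one.

The general scheme is older. Boyen and Koller [4] control a single approximate filter by combining three facts: conditioning does not increase the expected divergence, a mixing transition contracts it, and each approximation adds a bounded error. Inequality (17) extends the first fact to a geometric average of several filters with mismatched likelihoods. Contraction of the divergence by the Dobrushin coefficient is due to Cohen *et al.* [5]. The proof we include is the known one through positive parts; see [6] and [7, Sec. 3].

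Arranging the iterates in a matrix and separating their average from their disagreement is standard in distributed TD learning [8], [9]. The later works [10], [11] combine social learning with actor-critic methods and concern different algorithms. We know of no other proof of the theorems of [1].

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For a random vector, $\|x\|_{\rm rms}\triangleq(\mathbb E\|x\|^2)^{1/2}\ge\mathbb E\|x\|$. Functions on the state space are treated as vectors, with $\langle p,f\rangle\triangleq\sum_s p(s)f(s)$. Their products, powers, and logarithms are entrywise, as are inequalities between vectors or matrices. The Kullback–Leibler divergence is $D(p\|q)\triangleq\langle p,\log(p/q)\rangle$. We write $p\propto f$ for $p=f/\sum_s f(s)$, and $\mathbf 1$ for the all-ones vector in $\mathbb R^K$.

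## III. PRELIMINARIES

There are $K$ agents and a finite state space $\mathcal S$. The initial state $s_0$ has a strictly positive law $\eta_0$. At time $i\ge0$, agent $k$ observes $\xi_{k,i}\sim L_k(\cdot|s_i)$. Given $s_i$, these observations are independent of each other and of the past. We abbreviate $L_{k,i}(s)\triangleq L_k(\xi_{k,i}|s)$.

The agents then choose a joint action $a_i=(a_{k,i})_{k=1}^K$, using the observed history and independent randomization. The next state is drawn from $\mathbb T(\cdot|s_i,a_i)$, and agent $k$ receives a reward $r_{k,i}\in[0,R_{\max}]$. We denote by $T^a$ the column-stochastic matrix with entries $T^a_{ss'}=\mathbb T(s|s',a)$.

The value of a belief $\mu$, with discount factor $\gamma\in[0,1)$, is approximated by $\phi(\mu)^{\mathsf T}w$, where $\phi$ is a feature map into $\mathbb R^M$. Let $\alpha>0$ be the step size and $\rho>0$ the regularization weight. Given a current belief $\mu$, a predicted belief $\eta$, and a reward $r$, the regularized TD(0) step is
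$$w\mapsto A(\mu,\eta)w+\alpha r\phi(\mu),$$
where
$$A(\mu,\eta)\triangleq(1-2\rho\alpha)I-\alpha H(\mu,\eta),\qquad H(\mu,\eta)\triangleq\phi(\mu)\big(\phi(\mu)-\gamma\phi(\eta)\big)^{\mathsf T}.\tag{1}$$

## IV. MULTI-AGENT POLICY EVALUATION

The two strategies below are Algorithms 3 and 2 of [1], respectively. They run on the same trajectory of states, observations, actions, and rewards. Their initial parameters are arbitrary deterministic vectors.

### A. Centralized Baseline

Let $\mathcal G_i$ be the history of all observations and actions before time $i$. The global prior and posterior are
$$\eta_i(s)\triangleq\mathbb P(s_i=s\mid\mathcal G_i),\qquad \mu_i(s)\triangleq\mathbb P(s_i=s\mid\mathcal G_i,\xi_{1,i},\dots,\xi_{K,i}).$$
Bayes' rule, the transition law, and the tower property give
$$\mu_i\propto\eta_i\prod_{\ell=1}^K L_{\ell,i},\qquad \eta_{i+1}=T^{a_i}\mu_i,\qquad \mathbb E[\mu_i\mid\mathcal G_i]=\eta_i.\tag{2}$$
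The baseline learns from these beliefs and the average reward:
$$w^\star_{i+1}=A_iw_i^\star+\frac{\alpha}{K}\sum_{k=1}^K r_{k,i}\,\phi(\mu_i),\qquad A_i\triangleq A(\mu_i,\eta_{i+1}).\tag{3}$$

### B. Decentralized Strategy

*1) Network model.* The agents communicate over a connected graph with a symmetric, doubly stochastic, primitive weight matrix $C=[c_{\ell k}]$. Its second largest eigenvalue modulus is $\lambda_2<1$. Let $\mathcal N_k^n$ be the set of agents within $n$ hops of $k$, and let $d_{\min}\triangleq\min_k|\mathcal N_k^1|$.

*2) Local beliefs.* An agent that knows only the actions in $\mathcal N=\mathcal N_k^n$ can average out the others:
$$[T_k^{a,n}]_{ss'}\triangleq\sum_{(a'_\ell)_{\ell\notin\mathcal N}}\mathbb T(s|s',a_{\mathcal N},a'_{\mathcal N^c})\prod_{\ell\notin\mathcal N}\pi_\ell(a'_\ell|s').$$
Here $\pi_\ell(\cdot|s')$ is the policy of agent $\ell$ at the belief concentrated on $s'$. Once $\mathcal N_k^n$ contains every agent, $T_k^{a,n}=T^a$.

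Starting from strictly positive priors $\eta_{k,0}$, the agents compute
$$\mu_{k,i}\propto\prod_{\ell=1}^K\big(L_{\ell,i}^{\beta}\,\eta_{\ell,i}\big)^{c_{\ell k}},\qquad a_{k,i}\sim\pi_k(\cdot|\mu_{k,i}),\qquad \eta_{k,i+1}=T_k^{a_i,1}\mu_{k,i},\tag{4}$$
where $\beta>0$. Each $\eta_{k,i}$ is determined by $\mathcal G_i$.

*3) Diffusion policy evaluation.* Every agent takes a TD step with its own beliefs and reward, and neighbors average the results:
$$w_{k,i+1}=\sum_{\ell=1}^Kc_{\ell k}\Big(A(\mu_{\ell,i},\eta_{\ell,i+1})\,w_{\ell,i}+\alpha r_{\ell,i}\,\phi(\mu_{\ell,i})\Big).\tag{5}$$
The network centroid is $w_{c,i}\triangleq\frac1K\sum_kw_{k,i}$.

## V. MAIN RESULTS

We first bound the error in the beliefs and then pass this bound to the parameters.

### A. Belief Disagreement

The risks to be bounded are
$$J_{k,i}\triangleq\mathbb E\,D(\mu_i\|\mu_{k,i}),\qquad \widetilde J_{k,i}\triangleq\mathbb E\,D(\eta_i\|\eta_{k,i}).$$

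*1) Modeling conditions.* We work under the conditions of [1].

**Assumption 1 (Observations and transitions).**

- (a) For each $k$, the likelihoods $L_k(\cdot|s)$, $s\in\mathcal S$, have a common support, on which $|\log L_k|\le B$.
- (b) Every $T^a$ is irreducible and aperiodic, and its Dobrushin coefficient $\max_{s',s''}\frac12\sum_s|T^a_{ss'}-T^a_{ss''}|$ is at most a constant $\kappa<1$.
- (c) For all $k$, $a$, and $n\ge1$, we have $e^{-\tau}T_k^{a,n+1}\le T_k^{a,n}\le e^{\tau}T_k^{a,n+1}$.

*2) Difference with the global posterior.* Define
$$\lambda\triangleq\max\{|1-K/\beta|,\lambda_2\},\qquad b\triangleq\sqrt K\beta\lambda B,\qquad \theta\triangleq(K-d_{\min})\tau,$$
$$J\triangleq\frac{2b+\theta}{1-\kappa},\qquad \widetilde J\triangleq\frac{2\kappa b+\theta}{1-\kappa},\qquad D_0\triangleq\max_kD(\eta_0\|\eta_{k,0}).$$

**Theorem 1 (Belief disagreement).** *Under Assumption 1, for all $k$ and $i\ge0$,*
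$$J_{k,i}\le J+\kappa^iD_0,\qquad \widetilde J_{k,i}\le\widetilde J+\kappa^iD_0.\tag{6}$$

*Proof.* See Appendix A. ∎

The constants $J$ and $\widetilde J$ and the rate $\kappa$ are those of [1, Theorem 1]. The next result is a mean-square version of [1, Corollary 1], with the same constants
$$B_{\rm TV}\triangleq2(1-e^{-J})^{1/2},\qquad \widetilde B_{\rm TV}\triangleq2(1-e^{-\widetilde J})^{1/2}\le B_{\rm TV}.$$

**Corollary 1 (Disagreement norms).** *Under Assumption 1, for all $k$ and $i\ge0$,*
$$\mathbb E\|\mu_i-\mu_{k,i}\|^2\le B_{\rm TV}^2+2\kappa^iD_0,\qquad \mathbb E\|\eta_i-\eta_{k,i}\|^2\le\widetilde B_{\rm TV}^2+2\kappa^iD_0.\tag{7}$$

*Proof.* See Appendix B. ∎

### B. Network Disagreement

**Assumption 2 (Features and learning parameters).** On the probability simplex, $\|\phi\|\le B_\phi$ and $\phi$ is $L_\phi$-Lipschitz. Moreover, $\rho>\gamma B_\phi L_\phi/\sqrt2$ and
$$\alpha\big(4\rho+(1-\gamma)B_\phi^2\big)\le2.\tag{8}$$

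Condition (8) is the tacit one. The proof of [1, Lemma 2] needs it to bound the norm of $(1-2\rho\alpha)I-\alpha(1-\gamma)\phi\phi^{\mathsf T}$ by $1-2\rho\alpha$.

Define
$$\sigma\triangleq2\rho-\sqrt2\gamma B_\phi L_\phi,\qquad \omega\triangleq1-\frac{\alpha\sigma(1-\kappa)}2,\qquad \Gamma\triangleq\frac{2(1+\gamma)B_\phi^2L_\phi R_{\max}B_{\rm TV}}{\sigma}.$$
Assumption 2 gives $0<\alpha\sigma\le1$, so $0<\omega<1$. Constants implied by $O(\cdot)$ may depend on the model, on $\rho$, and on the initial values, but not on $i$ or $\alpha$.

Let $W_i\triangleq[w_{1,i},\dots,w_{K,i}]$ be the $M\times K$ matrix of parameters. Learning acts on it from the left and communication from the right.

**Lemma 1 (Perturbed recursion).** *Under Assumptions 1 and 2,*
$$W_{i+1}=(A_iW_i+\alpha U_i)\,C,\qquad \|A_i\|\le1-\alpha\sigma,\tag{9}$$
*where the $k$th column of $U_i$ is $r_{k,i}\phi(\mu_{k,i})+\zeta_{k,i}$, with*
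$$\|\zeta_{k,i}\|_{\rm rms}\le\Gamma+O(\omega^i).\tag{10}$$

*Proof.* See Appendix C. ∎

**Theorem 2 (Network agreement).** *Under Assumptions 1 and 2,*
$$\limsup_{i\to\infty}\Big(\frac1K\sum_{k=1}^K\mathbb E\|w_{k,i}-w_{c,i}\|^2\Big)^{1/2}\le\frac{\alpha\lambda_2(R_{\max}B_\phi+\Gamma)}{1-\lambda_2}.\tag{11}$$
*If $\rho\ge0.75\gamma B_\phi L_\phi>0$, then for all sufficiently large $i$,*
$$\frac1K\sum_{k=1}^K\mathbb E\|w_{k,i}-w_{c,i}\|\le\frac{\alpha\lambda_2\epsilon}{1-\lambda_2}+\alpha^2,\qquad \epsilon\triangleq R_{\max}B_\phi\Big(\frac{2B_{\rm TV}(1+\gamma)}{0.08\gamma}+1\Big).\tag{12}$$

*Proof.* See Appendix D. ∎

Working in mean square also avoids a gap in [1]. There, a bound on the expected norm of each agent's perturbation matrix is applied to the block-diagonal matrix that collects them. That step would require a bound on an expected maximum over the agents. Second moments simply add over the agents.

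### C. Performance of Diffusion Policy Evaluation

**Theorem 3 (Disagreement with the baseline).** *Under Assumptions 1 and 2, for all $i\ge0$,*
$$\|w_i^\star-w_{c,i}\|_{\rm rms}\le\frac{R_{\max}L_\phi B_{\rm TV}+\Gamma}{\sigma}+O(\omega^i).\tag{13}$$
*If $\rho\ge0.75\gamma B_\phi L_\phi>0$ and $B_{\rm TV}R_{\max}>0$, there is $i_0=O(1/\alpha)$ such that for all $i\ge i_0$,*
$$\mathbb E\|w_i^\star-w_{c,i}\|\le\frac{B_{\rm TV}R_{\max}\epsilon'}{0.08\gamma B_\phi L_\phi},\qquad \epsilon'\triangleq\frac{2B_\phi(1+\gamma)}{0.08\gamma}+L_\phi.\tag{14}$$

*Proof.* See Appendix E. ∎

Inequalities (12) and (14) are the bounds of [1, Theorems 2 and 3]. If $B_{\rm TV}R_{\max}=0$, then $\Gamma=0$, and (13) shows that the distance tends to zero geometrically. This happens, for instance, when $c_{\ell k}=1/K$ and $\beta=K$.

If all priors equal $\eta_0$ and all parameters start at zero, the transient terms in the proof vanish. In that case (14) holds for every $i\ge0$.

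## VI. AN ILLUSTRATIVE EXAMPLE

Theorem 3 of [1] is printed with no restriction on $\alpha$ and with $i_0=o(1/(\alpha\gamma B_\phi L_\phi))$, although its proof ends with an additive $o(1)$ term. To see why corrections are needed, take any environment, $M=1$, $\phi\equiv1$, and $B_\phi=L_\phi=1$. Then (3) and (5) give
$$w_i^\star-w_{c,i}=\big(1-\alpha(2\rho+1-\gamma)\big)^i\,(w_0^\star-w_{c,0}).$$
The initial gap is arbitrary, while the right side of (14) does not depend on it. For a nonzero initial gap, three conclusions follow.

- For large $\alpha$ the gap diverges, so a step-size restriction is necessary.
- As $\alpha\to0$, a fraction $1-o(1)$ of the gap remains after $o(1/\alpha)$ steps. The order $1/\alpha$ in Theorem 3 is therefore optimal.
- For small $\alpha$ the gap is never zero. When the right side of (14) vanishes, the bound can hold only in the limit.

## VII. CONCLUDING REMARKS

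The guarantees of [1] come from three facts. Observation and fusion together add at most $2b$ to the largest expected divergence. Prediction multiplies the divergence by at most $\kappa$ and adds at most $\theta$. Regularized TD learning is a contraction that depends on the beliefs in a Lipschitz way.

The proof uses neither aperiodicity nor the upper bound in Assumption 1(c). Like [1], it does need regularization, and it leaves the case $\rho=0$ open.

## APPENDIX

### A. Proof of Theorem 1

Each additional hop adds an agent to $\mathcal N_k^n$ until all agents are included. Applying Assumption 1(c) at most $K-d_{\min}$ times therefore gives
$$T_k^{a,1}\ge e^{-\theta}T^a.\tag{15}$$
An irreducible $T^a$ has no zero row, and the $L_{\ell,i}$ are almost surely positive. Hence all beliefs stay strictly positive.

*Observation and fusion.* Fix $k$ and $i$. Comparing (4) with (2), we find
$$\mu_{k,i}\propto e^{g}h\,\mu_i,\qquad g\triangleq\sum_{\ell}(\beta c_{\ell k}-1)\log L_{\ell,i},\qquad h\triangleq\prod_\ell\Big(\frac{\eta_{\ell,i}}{\eta_i}\Big)^{c_{\ell k}}.\tag{16}$$
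The coefficients in $g$ form a column of $\beta C-\mathbf 1\mathbf 1^{\mathsf T}$. This symmetric matrix acts as $\beta-K$ on $\mathbf 1$ and as $\beta C$ on $\mathbf 1^\perp$, so its norm is $\beta\lambda$. By Cauchy–Schwarz, $|g|\le b$. Using $\log x\le x-1$, we obtain
$$D(\mu_i\|\mu_{k,i})=\log\langle\mu_i,e^gh\rangle-\langle\mu_i,g+\log h\rangle\le2b+\langle\mu_i,\;h-1-\log h\rangle.\tag{17}$$

The nonnegative function $h-1-\log h$ is determined by $\mathcal G_i$. By (2), conditioning the right side on $\mathcal G_i$ just replaces $\mu_i$ by $\eta_i$. Now
$$\langle\eta_i,h\rangle=\sum_s\prod_\ell\eta_{\ell,i}(s)^{c_{\ell k}}\le1,\qquad -\langle\eta_i,\log h\rangle=\sum_\ell c_{\ell k}D(\eta_i\|\eta_{\ell,i}),$$
where the first relation uses the arithmetic–geometric mean inequality. Therefore
$$J_{k,i}\le2b+\sum_\ell c_{\ell k}\widetilde J_{\ell,i}.\tag{18}$$

*Prediction.* By (15), $\eta_{k,i+1}\ge e^{-\theta}T^{a_i}\mu_{k,i}$. Monotonicity of the logarithm and Lemma 2(ii) of Appendix F give
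$$D(\eta_{i+1}\|\eta_{k,i+1})\le\theta+D(T^{a_i}\mu_i\|T^{a_i}\mu_{k,i})\le\theta+\kappa D(\mu_i\|\mu_{k,i}).\tag{19}$$
Thus $\widetilde J_{k,i+1}\le\theta+\kappa J_{k,i}$.

Since $\widetilde J_{k,0}\le D_0$, $J=2b+\widetilde J$, and $\widetilde J=\theta+\kappa J$, the bounds (6) follow from (18) and (19) by induction on $i$. ∎

### B. Proof of Corollary 1

Any two probability vectors satisfy $\|p-q\|^2\le2$. Together with Lemma 2(i) and (6), this gives
$$\mathbb E\|\mu_i-\mu_{k,i}\|^2\le2\min\{1,J_{k,i}\}\le2\min\{1,J\}+2\kappa^iD_0.$$
The function $1-e^{-x}$ is increasing and concave, vanishes at $0$, and exceeds $1/2$ at $1$. Hence $2\min\{1,J\}\le4(1-e^{-J})=B_{\rm TV}^2$. The same argument with $\widetilde J$ applies to the priors. ∎

### C. Proof of Lemma 1

Write
$$A(\mu,\eta)=\Big[(1-2\rho\alpha)I-\alpha(1-\gamma)\phi(\mu)\phi(\mu)^{\mathsf T}\Big]-\alpha\gamma\,\phi(\mu)\big(\phi(\mu)-\phi(\eta)\big)^{\mathsf T}.$$
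The bracket is symmetric, and by (8) its eigenvalues have modulus at most $1-2\rho\alpha$. The last term has norm at most $\sqrt2\alpha\gamma B_\phi L_\phi$. Hence $\|A(\mu,\eta)\|\le1-\alpha\sigma$ for all beliefs $\mu,\eta$.

Since (5) is a convex combination, induction gives the deterministic bound
$$\|w_{k,i}\|\le\frac{R_{\max}B_\phi}{\sigma}+(1-\alpha\sigma)^i\max_\ell\|w_{\ell,0}\|.\tag{20}$$

Recursion (5) is exactly (9) with
$$\zeta_{k,i}\triangleq\big(H(\mu_i,\eta_{i+1})-H(\mu_{k,i},\eta_{k,i+1})\big)w_{k,i}.$$
Changing the two factors of $H$ in (1) one at a time yields
$$\|\zeta_{k,i}\|\le B_\phi L_\phi\Big((2+\gamma)\|\mu_i-\mu_{k,i}\|+\gamma\|\eta_{i+1}-\eta_{k,i+1}\|\Big)\|w_{k,i}\|.$$
We have $\sqrt\kappa\le(1+\kappa)/2\le\omega$. By (7), both belief differences therefore have root-mean-square norm at most $B_{\rm TV}+\sqrt{2D_0}\,\omega^i$. Combining this with (20) and $1-\alpha\sigma\le\omega$ proves (10). ∎

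### D. Proof of Theorem 2

Let $P\triangleq I-\mathbf 1\mathbf 1^{\mathsf T}/K$, so that $W_iP$ has columns $w_{k,i}-w_{c,i}$. We have $CP=PCP$ and $\|CP\|=\lambda_2$. Multiplying (9) on the right by $P$ gives
$$W_{i+1}P=(A_iW_iP+\alpha U_i)\,CP.$$
Put $y_i\triangleq(\mathbb E\|W_iP\|_F^2/K)^{1/2}$. The triangle inequality and Lemma 1 give
$$y_{i+1}\le\lambda_2y_i+\alpha\lambda_2\big(R_{\max}B_\phi+\Gamma+O(\omega^i)\big).$$
Since $\lambda_2<1$ and $\omega<1$, this proves (11).

If $\rho\ge0.75\gamma B_\phi L_\phi>0$, then $1.5-\sqrt2>0.08$ implies
$$\sigma>0.08\gamma B_\phi L_\phi,\qquad \Gamma\le\frac{2(1+\gamma)B_\phi R_{\max}B_{\rm TV}}{0.08\gamma}.\tag{21}$$
Thus $R_{\max}B_\phi+\Gamma\le\epsilon$. The left side of (12) is at most $y_i$, so (12) follows. ∎

### E. Proof of Theorem 3

Multiply (9) on the right by $\mathbf 1/K$ and subtract (3):
$$w_{c,i+1}-w^\star_{i+1}=A_i(w_{c,i}-w_i^\star)+\frac\alpha K\sum_k\Big(r_{k,i}\big(\phi(\mu_{k,i})-\phi(\mu_i)\big)+\zeta_{k,i}\Big).$$
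Put $x_i\triangleq\|w_{c,i}-w_i^\star\|_{\rm rms}$ and $G\triangleq R_{\max}L_\phi B_{\rm TV}+\Gamma$. By Corollary 1 and Lemma 1, there is a constant $c\ge0$, independent of $i$ and $\alpha$, such that
$$x_{i+1}\le(1-\alpha\sigma)x_i+\alpha G+\alpha c\,\omega^i.$$
Since $1-\alpha\sigma/2\le\omega$, induction gives
$$x_i\le G/\sigma+\max\{x_0,2c/\sigma\}\,\omega^i,$$
which is (13).

Under the additional hypotheses, (21) gives $G\le B_{\rm TV}R_{\max}\epsilon'$. It also shows that $G/\sigma$ lies strictly below the right side of (14), by a margin independent of $\alpha$. Since $\omega^i\le e^{-\alpha i\sigma(1-\kappa)/2}$, the transient is smaller than this margin after $O(1/\alpha)$ steps. ∎

### F. Auxiliary Results

Both parts of the next lemma are classical; see [5]–[7] for part (ii).

**Lemma 2 (Divergence inequalities).** *Let $p,q$ be strictly positive probability vectors. Let $T$ be a column-stochastic matrix with no zero row and with Dobrushin coefficient at most $\kappa$. Then*

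- *(i)* $\|p-q\|^2\le2D(p\|q)$;
- *(ii)* $D(Tp\|Tq)\le\kappa D(p\|q)$.

*Proof.* Direct integration, together with $\sum_sp(s)=\sum_sq(s)$, shows that
$$D(p\|q)=\sum_s\int_{q(s)}^{p(s)}\frac{p(s)-u}{u}\,du.$$
Since $u\le1$, each integral is at least $(p(s)-q(s))^2/2$. This proves (i).

For (ii), put $N(v)\triangleq\sum_s\max\{v(s),0\}$. Substituting $u=tq(s)$ gives
$$D(p\|q)=\int_0^1N(tq-p)\,\frac{dt}t+\int_1^\infty N(p-tq)\,\frac{dt}t.$$
In both integrals the argument of $N$ has nonpositive sum. It therefore suffices to prove $N(Tv)\le\kappa N(v)$ whenever $\sum_sv(s)\le0$.

Let $f(s')\triangleq\sum_{s:(Tv)(s)>0}T_{ss'}$ and $m\triangleq\min f\ge0$. Any two columns of $T$ are within total variation distance $\kappa$, so $0\le f-m\le\kappa$. Hence
$$N(Tv)=\langle f,v\rangle\le\langle f-m,v\rangle\le\kappa N(v).\qquad∎$$
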